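# SHARP ITERATION COUNTS FOR PIECEWISE LINEAR STIELTJES SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wetting and drying models lead to systems $\max\{0,x\}+Tx=b$, with $T$ a symmetric M-matrix of order $n$. The Newton-type iteration of Brugnano and Casulli solves them in at most $n+1$ steps, but in computations its step count hardly depends on the grid. In the present paper a global superlinear error bound is proved for the unmodified iteration. For nonsingular $T$ its rate involves only the lowest eigenvalues, and it holds for all data, all initial guesses and all convex volume functions with slopes in $[0,1]$. For uniformly elliptic Dirichlet difference operators on $d$-dimensional domains of volume at most one, with scaled time step $\tau$, the dual norm of the first residual is reduced by a factor $e^{-L}$, $L\ge1$, within a constant multiple of

$$1+\frac{L\sqrt{1+1/\sigma}}{\log(2+\sigma+1/\sigma)},\qquad \sigma=\tau L^{2/d},$$

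iterations, on every grid. For the Laplacian on the unit cube this order is attained on arbitrarily fine grids, for every $\tau$ and every $L$ above a constant depending on $d$. On the same class of operators, exact termination can require $n+1$ steps, but with mesh size $h$ and fixed $\tau$ it takes $O(\log\log(1/h))$ steps from a fully wet guess, for most shifts of the water level. A mesh-independent rate is also obtained for the nested iteration used with nonconvex volumes.

**Key words.** piecewise linear systems, Newton-type methods, Stieltjes matrices, mesh independence, worst-case complexity, wetting and drying.

**AMS subject classifications.** 65H10, 65N22, 90C33, 90C53.

## 1. Introduction.

Semi-implicit models of *free-surface flow* keep the water depth nonnegative by solving, at each time step, a system

$$\max\{0,x\}+Tx=b. \tag{1.1}$$

When the bathymetry is resolved below the grid scale [3], this becomes

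$$V(x)+Tx=b,\qquad V(x)=(V_1(x_1),\dots,V_n(x_n))^\top. \tag{1.2}$$

Each $V_i$ is assumed to be convex, with slopes in $[0,1]$. Other finite upper bounds on the slopes are reduced to this one by a symmetric diagonal scaling. As in [1], two cases are considered:

**T1**: $T$ is a Stieltjes matrix, i.e., symmetric positive definite with nonpositive off-diagonal entries;

**T2**: $T$ is symmetric, its null space is spanned by a vector $v>0$, and $T+D$ is a Stieltjes matrix for every diagonal $D\ge0$, $D\neq0$.

Let $P(y)$ be the diagonal matrix of left derivatives of $V$ at $y$. The iteration to be studied is

$$x^{k+1}=x^k-(T+P^k)^{-1}r^k,\qquad P^k=P(x^k),\quad r^k=V(x^k)+Tx^k-b. \tag{1.3}$$

For (1.1) it reads $(T+P^k)x^{k+1}=b$. Brugnano and Casulli [1] proved that it then terminates within $n+1$ steps. Their tests, with up to 126741 unknowns, needed between three and five. This leaves open how the number of steps really depends on the grid, the time step and the tolerance.

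For (1.1), iteration (1.3) is a *semismooth Newton method*. Monotone convergence and local superlinear convergence of such methods are well known [8, 10], and a local mesh independence principle holds under a strict complementarity condition [9]. These results do not bound the length of the initial phase. For the related obstacle problem the count does grow under refinement [15]. Complexity bounds are available for other algorithms [6, 18], but they do not concern (1.3).

The closest results are those of Cui, Wei and Yang [7] and Zhou [20]. They show that active set methods for PageRank matrices with spectrum in $[\alpha,1]$ need $O(\alpha^{-1/2})$ steps, up to logarithmic factors. With $P^0=I$, and up to ties, the iteration for (1.1) is the active set method [5] for the complementarity problem with matrix $(I+T)^{-1}T$. One therefore expects about $\sqrt{1+1/\lambda_1}$ steps per digit, where $\lambda_1$ is the least eigenvalue of $T$. This is also the classical estimate for conjugate gradients on that matrix.

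It will be shown that (1.3) is faster than this in two ways. First, the worst-case number of steps per digit has the order $\varphi(\lambda_1)$, where

$$\varphi(\sigma)=\frac{\sqrt{1+1/\sigma}}{\log(2+\sigma+1/\sigma)}. \tag{1.4}$$

The logarithmic gain for small $\sigma$ uses the sign pattern of $T$ itself, and not only that of $(I+T)^{-1}T$. Second, when $L$ digits are required on a grid, the role of $\lambda_1$ is taken by the $L$th eigenvalue. Both effects follow from one inequality, Theorem 2.5. Its spectral factor resembles those in the superlinear estimates for conjugate gradients on *linear* systems [11, 12, 19].

The general bounds are proved in Section 2. In Section 3 they are applied to finite difference problems and shown to be sharp, and exact termination is examined. Section 4 treats the nested iteration of [2, 4], and Section 5 contains the conclusions. All linear systems are assumed to be solved exactly.

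## 2. Convergence rate of the Newton-type iteration.

Inequalities $\le$ are entrywise, $\preceq$ is the order of quadratic forms, and $\|\cdot\|$ is the Euclidean norm. Three standard properties of a Stieltjes matrix $S$ will be used.

- $S^{-1}\ge0$, and $S^{-1}>0$ if $S$ is irreducible.
- $0\le(S+D)^{-1}\le S^{-1}$ for diagonal $D\ge0$.
- (*Comparison.*) If $Sy\ge Sz$ on an index set and $y\ge z$ outside it, then $y\ge z$.

Under **T1**, system (1.2) has a unique solution $x$, and $x^0$ is arbitrary. Under **T2** it is assumed throughout that $P^0\ne0$ and that a solution $x$ exists with $P(x)\neq0$. For (1.1) the latter holds when $v^\top b>0$ [1]. Set

$$A=\begin{cases}T&\text{under }\mathbf{T1},\\ T+P(x)&\text{under }\mathbf{T2},\end{cases}\qquad \|r\|_*=(r^\top A^{-1}r)^{1/2}.$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, put $\lambda_j=\infty$ for $j>n$, and define

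$$g_m=\prod_{j=1}^m\left(1+\frac1{\lambda_j}\right)^{1/m}-1.$$

Finally, write $A_k=T+P^k$, $E_k=P^{k-1}-P^k$, $u^k=x^k-x^{k+1}$ and $e^k=x^k-x$. The first lemma is essentially the classical monotone convergence theorem [1, 14].

**LEMMA 2.1.** *The iterates are well defined. For $k\ge1$ the vectors $e^k$, $u^k$, $r^k$ and $A_ke^k$ are nonnegative, $P^k\ge P^{k+1}\ge P(x)$, and*

$$0\le r^{k+1}\le E_{k+1}u^k=E_{k+1}A_k^{-1}r^k. \tag{2.1}$$

*Moreover, $\|r^{k+1}\|_*\le\|r^k\|_*$ and $(e^k)^\top Ae^k\le\|r^k\|_*^2$.*

*Proof.* Suppose that $A_k$ is a Stieltjes matrix, as is true for $k=0$. By convexity,

$$A_ke^{k+1}=V(x)-V(x^k)-P^k(x-x^k)\ge0,\qquad r^{k+1}=V(x^{k+1})-V(x^k)+P^ku^k\ge0.$$

Hence $e^{k+1}\ge0$ and $P^{k+1}\ge P(x)$, so $A_{k+1}$ is a Stieltjes matrix.

For $k\geq1$ it follows that $u^k=A_k^{-1}r^k\ge0$, $P^k\ge P^{k+1}$ and $A_ke^k=r^k+A_ke^{k+1}\ge0$. The inequality $V(x^k)-V(x^{k+1})\ge P^{k+1}u^k$ gives (2.1).

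Thus $Au^k\le A_{k+1}u^k\le r^k-r^{k+1}$, and so $A^{-1}(r^k-r^{k+1})\ge0$. Multiplication by $(r^k+r^{k+1})^\top$ shows that the residual norm does not increase. Lastly, $Ae^k\le r^k$ by convexity, and the error bound follows from the Cauchy–Schwarz inequality. ∎

Accordingly, the *iteration count* is defined as

$$N(\varepsilon)=\min\{k\ge1:\ \|r^k\|_*\le\varepsilon\|r^1\|_*\}.$$

For (1.1), $r^k$ is the water missing from the cells that have just dried. Inequality (2.1) says that this deficit is spread over the wet cells, and that at most the share of the next cells to dry survives. Slow convergence therefore requires each layer of drying cells to absorb almost the whole deficit. The next lemma shows that some of it always passes through.

**LEMMA 2.2.** *Let $S$ be a Stieltjes matrix, $E\ge0$ a diagonal matrix, and $r,w\ge0$. Put*

$$F(s)=r^\top(S+sE)^{-1}w,\qquad y=S^{-1}w,\qquad X=(r^\top S^{-1}r)^{1/2}(y^\top Ey)^{1/2}.$$

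*If $F(0)>0$, then $F(1)\ge F(0)\,e^{-8X/F(0)}$.*

*Proof.* With $G=S^{-1/2}ES^{-1/2}$ one has

$$F(0)-F(s)=(S^{-1/2}r)^\top\left[sG^{1/2}(I+sG)^{-1}\right]G^{1/2}S^{1/2}y,$$

and $\|G^{1/2}S^{1/2}y\|^2=y^\top Ey$. For $\operatorname{Re}z>0$ and $t\ge0$,

$$|1+z^2t|\ge|z|\operatorname{Re}(z^{-1}+zt)=(|z|^{-1}+|z|t)\operatorname{Re}z\ge2\sqrt t\operatorname{Re}z.$$

Hence $f(z)=F(z^2)/F(0)$ is holomorphic for $\operatorname{Re}z>0$ and, with $\theta=X/F(0)$,

$$|f(z)-1|\le\frac{\theta|z|^2}{2\operatorname{Re}z}. \tag{2.2}$$

If $\theta\le1$, this gives $f(1)\ge1-\theta/2\ge e^{-\theta}$.

Let $\theta>1$, and set $\eta=1/(2\theta)$ and $g(z)=\tfrac45\eta^2z^{-2}f(z)$. By (2.2),

$$|g(z)|\le1\quad\text{for }\operatorname{Re}z\ge\eta,\qquad g(2\eta)\ge\tfrac1{10}.$$

Since $S$ is a Stieltjes matrix, $F$ is nonnegative and nonincreasing on $[0,\infty)$. Thus $|g|\le\delta$ on $[1,\infty)$ for every $\delta\in(0,1]$ with $\delta\ge f(1)$.

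On the slit half-plane $\{\operatorname{Re}z>\eta\}\setminus[1,\infty)$ the function

$$\omega(z)=\frac2\pi\operatorname{Re}\arcsin\frac{z-\eta}{1-\eta}$$

is bounded and harmonic, with boundary values $0$ on the line and $1$ on the slit. The function $\log|g|-\omega\log\delta$ is subharmonic, bounded above, and nonpositive at every finite boundary point. By the extended maximum principle it is nonpositive throughout (this is the two-constants theorem [16]). Since $\omega(2\eta)\ge2\eta/\pi=1/(\pi\theta)$, one obtains $\delta\ge10^{-\pi\theta}\ge e^{-8\theta}$. The same bound therefore holds for $f(1)$. ∎

The next estimate covers a block of $\ell$ iterations. A comparison of adjacent blocks with the factor $\ell^{-2}$ appears in [7]. The logarithm, and the use of a constant $\nu$ belonging to the block alone, are what lead to sharp counts.

**LEMMA 2.3.** *Let $S_0,\dots,S_\ell$ and $B$ be Stieltjes matrices such that $D_j=S_{j-1}-S_j$ and $S_\ell-B$ are diagonal and nonnegative. Assume that $S_0-S_\ell\preceq\nu B$. If $r_0\ge0$ and $0\le r_j\le D_jS_{j-1}^{-1}r_{j-1}$ for $1\le j\le\ell$, then*

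$$r_\ell^\top B^{-1}r_\ell\le\frac{128\,\nu}{\ell^2\log^2(\ell+1)}\;r_0^\top S_\ell^{-1}r_0.$$

*Proof.* All the inverses are nonnegative, so it suffices to treat the case $r_j=D_ju_{j-1}$, where $u_j=S_j^{-1}r_j$. One may also assume $r_\ell\neq0$. Then

$$S_ju_{j-1}=r_{j-1}-r_j,\qquad S_j^{-1}r_{j-1}=u_{j-1}+u_j. \tag{2.3}$$

Put $c_j=r_j^\top S_\ell^{-1}r_j$. From $S_\ell u_{j-1}\le S_ju_{j-1}$ one has $S_\ell^{-1}(r_{j-1}-r_j)\ge u_{j-1}$. Therefore $c_{j-1}-c_j\ge(r_{j-1}+r_j)^\top u_{j-1}$, and

$$\sum_{j=1}^\ell(r_{j-1}+r_j)^\top u_{j-1}+r_\ell^\top u_\ell\le c_0.$$

By (2.3) and symmetry,

$$\beta_j:=r_{j-1}^\top S_j^{-1}r_{j-1}=(r_{j-1}+r_j)^\top u_{j-1}+r_j^\top u_j.$$

All these products are nonnegative, so that $\sum_j\beta_j\le2c_0$.

Next let $y=B^{-1}r_\ell\ge0$, $p_j=r_j^\top y$ and $X_j=(\beta_j\,y^\top D_jy)^{1/2}$. Since $y^\top(S_0-S_\ell)y\le\nu p_\ell$,

$$\sum_{j=1}^\ell X_j\le(2c_0\nu p_\ell)^{1/2}. \tag{2.4}$$

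In Lemma 2.2 take $S=S_j$, $E=D_j$, $r=r_{j-1}$ and $w=S_jy\ge By\ge0$. Then $F(0)=p_{j-1}$ and, by (2.3), $F(1)=p_{j-1}-p_j$. Hence $p_0\geq\dots\geq p_\ell>0$. The lemma shows that these inequalities are strict and that

$$8X_j\ge p_{j-1}\log\frac{p_{j-1}}{p_{j-1}-p_j}.$$

Set $t_j=p_\ell/p_j\in(0,1]$ and $\Delta_j=t_j-t_{j-1}$. By concavity of the logarithm,

$$\frac{8X_j}{p_\ell}\ge\frac1{t_{j-1}}\log\left(1+\frac{t_{j-1}}{\Delta_j}\right)\ge\log\left(1+\frac1{\Delta_j}\right).$$

The last expression is convex and decreasing in $\Delta_j$, and $\sum_j\Delta_j\le1$. Thus $8\sum_jX_j\ge p_\ell\,\ell\log(\ell+1)$. Together with (2.4), this is the assertion. ∎

Different blocks cannot all have a large $\nu$.

**LEMMA 2.4.** *Let $A+I\succeq B_0\succeq\dots\succeq B_m\succeq A$, and let $\nu_i$ be the least number such that $B_{i-1}\preceq(1+\nu_i)B_i$. Then $\nu_1\cdots\nu_m\le g_m^m$.*

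*Proof.* Choose a subspace of dimension $\min\{m,n\}$ containing, for each $i$, a maximizer of $y^\top B_{i-1}y/y^\top B_iy$. Denote compression to this subspace by a hat. The eigenvalues of $\hat B_i^{-1}\hat B_{i-1}$ are at least $1$, and the largest is $1+\nu_i$. Hence, by Cauchy's interlacing theorem,

$$\prod_{i=1}^m(1+\nu_i)\le\prod_{i=1}^m\frac{\det\hat B_{i-1}}{\det\hat B_i}\le\frac{\det(\hat A+I)}{\det\hat A}\le(1+g_m)^m.$$

Finally, $1+\prod_i\nu_i^{1/m}\le\prod_i(1+\nu_i)^{1/m}$, because $\log(1+e^t)$ is convex. ∎

The main result can now be stated.

**THEOREM 2.5.** *Let $T$ satisfy* **T1**, *or* **T2** *with $P^0\neq0$ and $P(x)\ne0$. Then, for all integers $m,\ell\ge1$, the iteration (1.3) for system (1.2) satisfies*

$$\|r^{2m\ell+1}\|_*\le\left(\frac{128\,g_m}{\ell^2\log^2(\ell+1)}\right)^m\|r^1\|_*. \tag{2.5}$$

*Proof.* Put $C_i=A_{1+i\ell}$ for $0\le i\le2m$, and $C_{2m+1}=A$. Define

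$$\gamma_i=(r^{1+i\ell})^\top C_{i+1}^{-1}\,r^{1+i\ell},\qquad 0\le i\le2m.$$

Then $\gamma_0\le\|r^1\|_*^2$ and $\gamma_{2m}=\|r^{2m\ell+1}\|_*^2$.

For $1\le i\le2m$, let $\nu_i$ be the least number with $C_{i-1}\preceq(1+\nu_i)C_{i+1}$. Then $C_{i-1}-C_i\preceq\nu_iC_{i+1}$. By (2.1), Lemma 2.3 applies to the matrices $S_j=A_{1+(i-1)\ell+j}$ and $B=C_{i+1}$. It yields

$$\gamma_i\le\frac{128\,\nu_i}{\ell^2\log^2(\ell+1)}\,\gamma_{i-1}.$$

Lemma 2.4, applied to $C_0,C_2,\dots,C_{2m}$ and to $C_1,C_3,\dots,C_{2m+1}$, gives $\nu_1\cdots\nu_{2m}\le g_m^{2m}$. Multiplying the $2m$ inequalities and taking square roots proves (2.5). ∎

**THEOREM 2.6.** *Under the assumptions of Theorem 2.5, let $L=\log(1/\varepsilon)\ge1$, and let $\sigma>0$ satisfy*

$$\lambda_j\ge\sigma\min\{1,j/L\}^2,\qquad j=1,\dots,n. \tag{2.6}$$

*Then $N(\varepsilon)\le C\,(1+L\varphi(\sigma))$, with an absolute constant $C$. In particular, one may take $\sigma=\lambda_1$.*

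*Proof.* With $\sigma_m=\sigma\min\{1,m/L\}^2$ one has $\lambda_j\ge\sigma_m(j/m)^2$ for $j\le m$. Hence

$$\log(1+g_m)\le\int_0^1\log\left(1+\frac1{\sigma_mt^2}\right)dt=\log\left(1+\frac1{\sigma_m}\right)+\frac{2\arctan\sqrt{\sigma_m}}{\sqrt{\sigma_m}}.$$

Thus $g_m\le e^2(1+1/\sigma_m)$ always, and $g_m\le C\sigma_m^{-1/2}$ if $\sigma_m\ge1$. Let $\sigma_0$ be a sufficiently large absolute constant.

If $\sigma>\sigma_0$, take $\ell=1$ and $m=\lceil8L/\log\sigma\rceil$. Then $\sigma_m\ge\sigma^{1/2}$, so the bracket in (2.5) is at most $\sigma^{-1/8}$.

If $\sigma\le\sigma_0$, take $m=\lceil L\rceil$ and the least $\ell$ with $\ell^2\log^2(\ell+1)\ge128e^3(1+1/\sigma)$. The bracket is at most $1/e$, and $\ell\le C\varphi(\sigma)$.

In both cases $N(\varepsilon)\le2m\ell+1$, which gives the stated bound. ∎

**REMARK 1.** Under **T2**, the eigenvalues of $A$ are controlled by those of $T$ and by $w=v^\top P(x)v$, where $\|v\|=1$. For (1.1) with constant $v$, this $w$ is the fraction of wet cells. Indeed, $\lambda_j\ge\lambda_j(T)$ and

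$$\lambda_1\ge\tfrac13\,w\min\{1,\lambda_2(T)\}.$$

To see this, write $y=\alpha v+z$ with $z\perp v$. Then $|\alpha|\sqrt w\le\|P(x)^{1/2}y\|+\|z\|$, whence $\|y\|^2\le(3/w)\left(y^\top P(x)y+y^\top Ty/\lambda_2(T)\right)$.

The coefficients of $T$ may degenerate at a shoreline, and eigenvalue bounds may then be unavailable. A weaker rate holds without them.

**THEOREM 2.7.** *Under the assumptions of Theorem 2.5, for all $k\ge2$,*

$$\|V(x^k)-V(x)\|^2+(e^k)^\top Te^k\le64\,\|e^1\|^2/k^2.$$

*Proof.* The left-hand side is at most $\Gamma_k=(r^k)^\top e^k$. For $1\le i<k$, Lemma 2.1 gives $A_ie^k\ge E_{i+1}e^k$, so that

$$(r^i)^\top e^k=(u^i)^\top A_ie^k\ge(r^{i+1})^\top e^k.$$

In particular, $\Gamma_i-\Gamma_{i+1}\ge(r^i)^\top u^i\ge(r^{i+1})^\top u^i$. By (2.1), for every vector $y$,

$$(r^{i+1})^\top y\le\big((r^{i+1})^\top u^i\big)^{1/2}\big(y^\top E_{i+1}y\big)^{1/2}. \tag{2.7}$$

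Summation over $k\le i<2k$, with $y=e^{2k}$, yields $k\Gamma_{2k}\le\Gamma_k^{1/2}\|e^1\|$. Since $\Gamma_2\le(u^1)^\top e^2\le\|e^1\|^2$, induction gives $\Gamma_k\le16\|e^1\|^2/k^2$ for $k=2,4,8,\dots$. The result follows because $\Gamma_k$ does not increase. ∎

## 3. Finite difference problems.

Let $\Omega\subset h\mathbb Z^d$ consist of $n$ nodes, with $nh^d\le1$. The matrix $T$ will be called a *grid matrix* if

$$y^\top Ty=\frac\tau{h^2}\sum_{\{i,j\}}H_{ij}(y_i-y_j)^2,\qquad H_{ij}\ge1. \tag{3.1}$$

The sum runs over the edges of the lattice, and $y=0$ outside $\Omega$. Such a matrix satisfies **T1**. The parameter $\tau$ is a scaled time step. For a penalized obstacle problem it is the reciprocal of the penalty parameter.

The first estimate below is a discrete form of the argument of Li and Yau [13].

**LEMMA 3.1.** *A grid matrix satisfies $\lambda_j\ge\frac12\tau j^{2/d}$. Moreover, for every $J\subset\Omega$,*

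$$\sum_{i\in J}y_i^2\le\frac5\tau\,(h^d|J|)^{2/(d+2)}\,y^\top Ty. \tag{3.2}$$

*Proof.* For $R>0$, let $\Pi$ be the orthogonal projection of $\ell^2(h\mathbb Z^d)$ onto the frequencies $\xi\in[-\pi,\pi]^d$ with $|\xi|_\infty\le\pi hR$. Its diagonal entries are at most $(hR)^d$. Since $\sin^2(t/2)\ge t^2/\pi^2$ on $[-\pi,\pi]$, Parseval's identity gives

$$\|y-\Pi y\|^2\le y^\top Ty/(4\tau R^2).$$

Summing over the first $j$ orthonormal eigenvectors, one finds $j\le n(hR)^d+j\lambda_j/(4\tau R^2)$. The choice $R^d=j/2$ proves the first claim.

Next, $(\Pi y)_i^2\le(hR)^d\|y\|^2$. With $a=h^d|J|$ and $\lambda_1\ge\tau/2$, this gives

$$\sum_{i\in J}y_i^2\le\left(4aR^d+\frac1{2R^2}\right)\frac{y^\top Ty}\tau.$$

Taking $R=a^{-1/(d+2)}$ proves (3.2). ∎

Condition (2.6) therefore holds with $\sigma=\frac12\tau L^{2/d}$, and $\varphi(\sigma)\le C\varphi(2\sigma)$. This establishes global mesh independence.

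**COROLLARY 3.2.** *For system (1.2) with any grid matrix, any $b$ and any $x^0$,*

$$N(e^{-L})\le C\left(1+L\varphi(\tau L^{2/d})\right),\qquad L\ge1,$$

*where $C$ is an absolute constant.*

To show that this bound is sharp, problems are built in which the cells dry in a prescribed order.

**LEMMA 3.3.** *Let $T$ be an irreducible Stieltjes matrix and $0<\vartheta<1$. Let $J_1,\dots,J_K$ be disjoint nonempty index sets, with coordinate projections $D_j$, and put $S_j=T+I-D_1-\dots-D_j$. Given a nonzero $r_1\ge0$ supported on $J_1$, define*

$$u_j=S_j^{-1}r_j,\qquad r_{j+1}=\vartheta D_{j+1}u_j.$$

*Then there is a vector $b$ such that the iteration for (1.1), started at $x^0=\mathbf 1$, has $r^j=r_j$ for $1\le j\le K$.*

*Proof.* Every $u_j$ is positive. Let $z$ equal $u_1+\dots+u_{j-1}-r_j$ on $J_j$, and $\mathbf 1+u_1+\dots+u_K$ outside these sets. Take $b=(I+T)z$, so that $x^1=z$.

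The vector $z-u_1-\dots-u_{j-1}$ equals $-r_j$ on $J_j$, is negative on the earlier sets, and is positive elsewhere. If it equals $x^j$, then $A_j=S_j$, $r^j=(P^j-P^{j-1})x^j=r_j$ and $x^{j+1}=x^j-u_j$. The claim follows by induction. ∎

Taking $n$ singletons shows that the extreme case, called hypothetical in [1, Remark 2], does occur.

**COROLLARY 3.4.** *For every irreducible Stieltjes matrix there is a vector $b$ for which the iteration for (1.1), started at $\mathbf 1$, needs $n+1$ steps to reach the solution.*

In the next construction a drying front travels along a *chain* of cubes. This is a sequence $Q_1,\dots,Q_M$ of disjoint open cubes of side $s$, with vertices on the lattice, such that consecutive cubes share a face. It is assumed that $\Omega$ is connected and contains the nodes inside the cubes and inside the shared faces, and that $H_{ij}\equiv1$. Let $\lambda_Q$ be the least eigenvalue of the principal submatrix of $T$ belonging to one cube. Below, $c$ denotes positive constants depending only on $d$.

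**LEMMA 3.5.** *Let $\sigma'=\tau/s^2$. There is an integer*

$$\ell\ge c\,\frac{\sqrt{1+1/\sigma'}}{\log(2+1/\sigma')} \tag{3.3}$$

*with the following property. If $s/h$ is a sufficiently large multiple of $2\ell$, then for some $b$ the iteration for (1.1), started at $\mathbf 1$, satisfies*

$$\|r^{1+(M-1)\ell}\|_*\ge\frac{\lambda_1}{\lambda_Q}\left(\frac c{1+\sigma'}\right)^{M-1}\|r^1\|_*>0. \tag{3.4}$$

*Proof.* Set

$$a=\pi\sqrt{d-1},\qquad\omega=\frac s{\sqrt\tau},\qquad\gamma=\frac{\omega^2}{\omega+2a+3},\qquad\ell=\max\left\{1,\left\lfloor\frac\gamma{2\log(2+\gamma)}\right\rfloor\right\}.$$

Then (3.3) holds. Moreover,

$$Z:=\left(1-e^{-\gamma/(2\ell)}\right)^\ell\ge\tfrac14\min\{1,\gamma\}\ge\frac c{1+\sigma'}.$$

This is immediate for $\ell=1$, while for $\ell>1$ one has $Z\ge1-\ell/(2+\gamma)\geq\frac14$.

*The layers.* Let $\Phi_i$ be the product of sines that vanishes on $\partial Q_i$ and is positive inside, with maximum one, extended by zero. In Lemma 3.3 take $\vartheta^\ell=\frac12$, $J_1=Q_1\cap\Omega$ and $r_1=\Phi_1$. By comparison, $u_1\ge\Phi_1/\lambda_Q$.

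Each passage from $Q_i$ to $Q_{i+1}$ uses $\ell$ further sets. After division by $s$, the two cubes and their common face form the box $(0,2)\times(0,1)^{d-1}$. Let $y$ be its first coordinate, with $y<1$ on $Q_i$. The sets are the slabs $y_{j-1}\le y<y_j$ of this box, where

$$y_j=1+\frac j{2\ell}\quad(0\le j<\ell),\qquad y_\ell=2.$$

It will be shown that if the increment at the start of the passage is at least $\alpha\Phi_i$, then the increment $\ell$ steps later is at least $cZ\alpha\Phi_{i+1}$.

*Reduction to one dimension.* On $(0,2)$, with zero boundary values, consider

$$\mathcal D_j=-\frac{d^2}{dy^2}+a^2+\omega^2\,1_{[y_j,2)}.$$

Let $v_0$ be the Green function of $\mathcal D_0$ with pole at $\frac12$, normalized by $v_0(\frac12)=1$. Define

$$\mathcal D_jv_j=\omega^2\,1_{[y_{j-1},y_j)}\,v_{j-1},\qquad j=1,\dots,\ell.$$

Let $\Theta$ be the product of sines in the other $d-1$ coordinates, and let $a_h^2\le a^2$ be its discrete eigenvalue. Denote by $v_j^h$ the three-point difference analogues of the $v_j$, with $a_h$ in place of $a$.

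At the start of the passage, the increment is at least $\alpha\Theta$ on the section $y=\frac12$. Comparison in the rest of the box shows that it is at least $\alpha\Theta v_0^h$. Repeated comparison in the box shows that the increment $j$ steps later is at least $\alpha\vartheta^j\Theta v_j^h$. As $h\to0$, the discrete Green functions converge uniformly to those of the $\mathcal D_j$, and therefore $v_j^h\to v_j$ uniformly.

*The one-dimensional estimate.* Put $\chi(y)=\sinh(ay)/a$, or $\chi(y)=y$ if $a=0$. Put also $\psi(y)=\sinh\beta(2-y)$, where $\beta^2=a^2+\omega^2$. The function $W=\chi'\psi-\chi\psi'$ is positive and satisfies $W'=-\omega^2\chi\psi$. Since $z\coth(zt)\le z+1/t$,

$$-\frac{W'}W=\frac{\omega^2}{\chi'/\chi-\psi'/\psi}\ge\frac{\omega^2}{a+1+\beta+2}\ge\gamma\qquad\text{on }[1,\tfrac32].$$

For $j<\ell$ one has $v_j=c_j\psi$ on $[y_j,2]$. Integration by parts gives $p_j:=\int_0^2\chi\,\mathcal D_jv_j=c_jW(y_j)$. Consequently,

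$$\omega^2\int_{y_j}^{y_j+1/(2\ell)}\chi v_j\,dy=c_j\left[W(y_j)-W\!\left(y_j+\tfrac1{2\ell}\right)\right]\ge p_j\left(1-e^{-\gamma/(2\ell)}\right). \tag{3.5}$$

For $j<\ell-1$ the left-hand side equals $p_{j+1}$.

The Green function of $\mathcal D_\ell$ is $\chi(y)\chi(2-y')/\chi(2)$ for $y\le y'$, and it dominates that of $\mathcal D_0$. Hence $p_0\ge\chi(2)/\chi(\frac32)$. Using this Green function and (3.5) for $j=0,\dots,\ell-1$, one obtains

$$v_\ell(\tfrac32)\ge\frac{\chi(1/2)}{\chi(2)}\,p_0Z\ge cZ.$$

The same bound, with a smaller $c$, holds for $v_\ell^h(\frac32)$ when $h$ is small.

Now $\chi$ is a discrete subsolution for $-d^2/dy^2+a_h^2$, while $v_\ell^h$ is a nonnegative supersolution. With $t=\min\{y-1,2-y\}$, comparison on the two halves of $[1,2]$ gives

$$v_\ell^h(y)\ge v_\ell^h(\tfrac32)\,\frac{\chi(t)}{\chi(1/2)}\ge cZ\sin\pi(y-1).$$

This proves the claim about one passage.

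*Conclusion.* For $K=1+(M-1)\ell$ one has $u_K\ge(cZ)^{M-1}\Phi_M/\lambda_Q$. Furthermore,

$$\|r_K\|_*^2\ge u_K^\top S_Ku_K\ge\lambda_1\|u_K\|^2,\qquad\|r_1\|_*^2\le\|\Phi_1\|^2/\lambda_1.$$

Since $\|\Phi_M\|=\|\Phi_1\|$, inequality (3.4) follows. ∎

**THEOREM 3.6.** *For every $d\ge1$ there are positive constants $c_d$ and $L_d$ such that the following holds for system (1.1) with $x^0=\mathbf 1$.*

1. *Let $\tau>0$ and $L\ge L_d$, and let $T$ be given by (3.1) on the unit cube, with $H_{ij}\equiv1$. For arbitrarily small $h$ there is a vector $b$ with*
$$N(e^{-L})\ge c_d\left(1+L\varphi(\tau L^{2/d})\right).$$
2. *For every $\sigma>0$ and $L\ge L_2$ there are a Stieltjes matrix with $\lambda_1\ge\sigma$ and a vector $b$ with $N(e^{-L})\ge c_2(1+L\varphi(\sigma))$.*

*Proof.* Divide the unit cube into $M=q^d$ cubes of side $1/q$, and order them as a serpentine chain. Then

$$\frac{\lambda_1}{\lambda_Q}=\frac{\sin^2(\pi h/2)}{\sin^2(\pi qh/2)}\ge q^{-2}\ge4^{1-M}.$$

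The factor in (3.4) is therefore at least $(2+\sigma')^{-C_1(M-1)}$, where $C_1\ge2$ depends only on $d$. With $\sigma=\tau L^{2/d}$, choose

$$q=\left\lfloor\left(\frac L{C_1\log(2+\sigma)}\right)^{1/d}\right\rfloor.$$

Suppose that $q\ge2$. Then $M\le L$, so $\sigma'=\tau q^2\le\sigma$ and the factor exceeds $e^{-L}$. The residual norms do not increase, and the right-hand side of (3.3) decreases with $\sigma'$ up to a constant factor. Hence

$$N(e^{-L})>1+(M-1)\ell\ge1+\frac{cL\sqrt{1+1/\sigma}}{\log(2+\sigma)\log(2+1/\sigma)}\ge1+cL\varphi(\sigma).$$

If $q\le1$, then $L<2^dC_1\log(2+\sigma)$. With $L_d=2^dC_1\log3$ this forces $\sigma>1$, so $L\varphi(\sigma)$ is bounded in terms of $d$, and $N\ge1$ suffices.

For the second statement take $d=2$. Let $\Omega$ be the rectangle formed by a straight row of $M=\lfloor L/(C_1\log(2+\sigma))\rfloor$ squares, with $s=1/M$ and $\tau=\sigma s^2$. Then $\lambda_1\ge\lambda_Q/2\ge4\sigma$, and the same argument applies. The case $M\le1$ is again trivial. ∎

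**REMARK 2.** Corollary 3.2 and Theorem 3.6 determine the worst-case count on the unit cube, over all grids and data, up to a factor depending on $d$. For a fixed small tolerance and $\tau\to0$, its order is $\tau^{-1/2}/\log(1/\tau)$. For fixed $\tau$ and $L\to\infty$, its order is $L/\log L$.

By Corollary 3.4, *exact* termination is not mesh independent. It is nearly so after a random perturbation, in the spirit of smoothed analysis [17], and one scalar parameter is enough. Replacing $b$ by $b+t(I+T)\mathbf 1$ adds a layer of water of depth $t$ and raises the boundary level by $t$.

**THEOREM 3.7.** *Let $T$ be a grid matrix, $h^{d/2}\|b\|\le B_0$ and $0<\eta<1$. For all $t\in[0,1]$ outside a set of measure at most $\eta$, the iteration for (1.1) with right-hand side $b+t(I+T)\mathbf 1$, started at $\mathbf 1$, reaches the exact solution within*

$$K_0+C_d\log\left(1+\log(1/h)\right)$$

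*steps. Here $C_d$ depends only on $d$, and $K_0$ only on $d$, $\tau$, $\eta$ and $B_0$.*

*Proof.* For $t'>t$ there is a diagonal matrix $0\le D\le I$ such that

$$x(t')-x(t)=(t'-t)(T+D)^{-1}(I+T)\mathbf 1\ge(t'-t)\mathbf 1.$$

Hence $\mu(s)=h^d\,\#\{i:-s<x_i(t)\le0\}$ has integral at most $s$ with respect to $t$. Markov's inequality, applied to $\sum_{j\ge0}2^{j/2}\mu(2^{-j})$, shows that outside a set of measure $\eta$,

$$\mu(s)\le5\sqrt s/\eta\qquad\text{for all }s>0.$$

Fix such a $t$, and put $\rho_k=(2h^d/\tau)^{1/2}\|r^k\|_*$. By Lemmas 2.1 and 3.1, $h^d\|e^k\|^2\le\rho_k^2$. Let $J_k=\{i:x_i\le0<x_i^k\}$. If $\rho_k>0$, the choice $s=\rho_k^{4/5}$ gives

$$h^d|J_k|\le\mu(s)+\rho_k^2/s^2\le6\rho_k^{2/5}/\eta. \tag{3.6}$$

Let $E$ be the coordinate projection onto $J_k$. By (2.1), $0\le r^{k+1}\le ET^{-1}r^k$, so that $\rho_{k+1}\le\|T^{-1/2}ET^{-1/2}\|\,\rho_k$. From (3.2) and (3.6),

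$$\rho_{k+1}\le\frac{30}{\tau\eta}\,\rho_k^{1+2\kappa},\qquad\kappa=\frac2{5(d+2)}.$$

Thus $\rho_{k+1}\le\rho_k^{1+\kappa}$ once $\rho_k\le\min\{\frac12,(\tau\eta/30)^{1/\kappa}\}$.

Since $x^1=(I+T)^{-1}b+t\mathbf 1$ and $r^1=\max\{0,-x^1\}$, one has $\|r^1\|\le\|b\|$ and $\rho_1\le2B_0/\tau$. By Corollary 3.2, the threshold is reached after a number of steps depending only on $d$, $\tau$, $\eta$ and $B_0$. After $j$ further steps, $\rho_k\le2^{-(1+\kappa)^j}$. As soon as the right-hand side of (3.6) is below $h^d$, the set $J_k$ is empty. Then $P^k=P(x)$ and $x^{k+1}=x$. ∎

## 4. The nested iteration.

For confined–unconfined aquifers and for Richards' equation, the volume function is not convex [2, 4]. In this section $T$ satisfies **T1**, and $V=V^{(1)}-V^{(2)}$ is nondecreasing, where both terms act componentwise and are convex with slopes in $[0,1]$.

Put $s^k=b-V(z^k)-Tz^k$, and let $Q^k$ be the diagonal matrix of left derivatives of $V^{(2)}$ at $z^k$. The outer iteration starts from a vector with $s^1\ge0$, for instance $z^1=-\alpha T^{-1}\mathbf 1$ with $\alpha$ large. It determines $z^{k+1}\ge z^k$ from

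$$V^{(1)}(z^{k+1})-V^{(2)}(z^k)-Q^k(z^{k+1}-z^k)+Tz^{k+1}=b. \tag{4.1}$$

Above $z^k$, the nonlinear term in (4.1) is convex with slopes in $[0,1]$. Extended by constants below $z^k$, it gives a system of the form (1.2), whose solution is at least $z^k$ when $s^k\ge0$. The results of Section 2 therefore apply to each inner loop. The outer loop obeys the following bound.

**THEOREM 4.1.** *Under these assumptions, if (4.1) is solved exactly, then for all integers $m,\ell\ge1$,*

$$\|s^{m\ell+1}\|_*\le\left(\frac1{m\ell^2}\sum_{j=1}^m\frac1{\lambda_j}\right)^{m/2}\|s^1\|_*.$$

*Proof.* Let $w^k=z^{k+1}-z^k$. By induction, the convexity of $V^{(2)}$ and the monotonicity of $V$ give

$$w^k\ge0,\qquad0\le s^{k+1}\le(Q^{k+1}-Q^k)w^k,\qquad Tw^k\le s^k-s^{k+1}.$$

Hence $T^{-1}s^k$ does not increase, and $c_k=\|s^k\|_*^2$ satisfies $c_k-c_{k+1}\ge(s^{k+1})^\top w^k$.

Let $y=T^{-1}s^{k+\ell}$, and let $\nu$ be the largest eigenvalue of $T^{-1}(Q^{k+\ell}-Q^k)$. As in (2.7),

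$$\ell c_{k+\ell}\le\sum_{j=k+1}^{k+\ell}(s^j)^\top y\le c_k^{1/2}\left(y^\top(Q^{k+\ell}-Q^k)y\right)^{1/2}\le(c_k\,\nu\,c_{k+\ell})^{1/2}.$$

Thus $c_{k+\ell}\le\nu c_k/\ell^2$.

Let $\nu_1,\dots,\nu_m$ belong to the first $m$ blocks. Compress to a subspace of dimension $\min\{m,n\}$ containing the corresponding eigenvectors, and bound each $\nu_i$ by a trace. The increments of $Q^k$ sum to at most $I$, so

$$\sum_{i=1}^m\nu_i\le\operatorname{tr}\hat T^{-1}\le\sum_{j=1}^m\frac1{\lambda_j}.$$

The arithmetic–geometric mean inequality completes the proof. ∎

For grid matrices with given $\tau$ and $d$, Lemma 3.1 shows that the bracket tends to zero as $m\to\infty$, uniformly in $h$. The outer iteration therefore converges superlinearly, at a rate independent of the grid and of the data.

## 5. Conclusions.

A global bound has been derived for the Newton-type iteration of [1], in terms of a geometric mean involving the lowest eigenvalues. For uniformly elliptic Dirichlet problems it gives an iteration count that is independent of the grid. On the unit cube, and for small tolerances, this count has the correct order jointly in the time step and the tolerance. For small time steps it is lower, by a logarithmic factor, than the square root of the condition number suggests.

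The termination bound $n+1$ is attained for every irreducible Stieltjes matrix. For grid matrices and most water levels it can be replaced by a doubly logarithmic one.

Theorems 3.7 and 4.1 are not claimed to be sharp. Theorems 2.5–2.7 also cover singular matrices whose coefficients degenerate at a shoreline, but eigenvalue bounds uniform in the grid have not been established here for that case.

## REFERENCES

[1] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems*, SIAM J. Sci. Comput., 30 (2008), pp. 463–472.

[2] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems and applications to flows in porous media*, SIAM J. Sci. Comput., 31 (2009), pp. 1858–1873.

[3] V. Casulli, *A high-resolution wetting and drying algorithm for free-surface hydrodynamics*, Int. J. Numer. Methods Fluids, 60 (2009), pp. 391–408.

[4] V. Casulli and P. Zanolli, *A nested Newton-type algorithm for finite volume methods solving Richards' equation in mixed form*, SIAM J. Sci. Comput., 32 (2010), pp. 2255–2273.

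[5] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263–268.

[6] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629, 2021.

[7] G. Cui, Z. Wei, and M. Yang, *Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance*, arXiv:2609.12076, 2026.

[8] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

[9] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program., 101 (2004), pp. 151–184.

[10] K. Ito and K. Kunisch, *Semi-smooth Newton methods for variational inequalities of the first kind*, M2AN Math. Model. Numer. Anal., 37 (2003), pp. 41–62.

[11] I. E. Kaporin, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), pp. 179–210.

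[12] J. Karátson, *Mesh independent superlinear convergence estimates of the conjugate gradient method for some equivalent self-adjoint operators*, Appl. Math., 50 (2005), pp. 277–290.

[13] P. Li and S.-T. Yau, *On the Schrödinger equation and the eigenvalue problem*, Comm. Math. Phys., 88 (1983), pp. 309–318.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[15] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[17] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[18] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.

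[19] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.

[20] B. Zhou, *Accelerated local algorithms for personalized and regularized PageRank*, arXiv:2609.14918, 2026.
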